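# An exact penalty proof of stability in multistage stochastic programming

Claude

*Autonomous unpublished manuscript*

We give a short proof of the stability theorem of Fiedler and Römisch for multistage stochastic programs in $L_p$-spaces, $1<p<\infty$. The filtration and the recourse matrices are fixed, the objective is convex and Lipschitz, the constraints are polyhedral with relatively complete recourse, and one level set above the unperturbed optimal value is bounded. Under small perturbations of the data, solutions persist, the optimal value is Lipschitz continuous, and the solution sets are weakly upper semicontinuous at the unperturbed data. The proof uses an exact penalty to replace the moving constraint sets by one fixed weakly compact set. We impose the growth and Lipschitz estimates for the constraints in the $L_p$-norms that the original proof uses. An example shows that with the $L_1$-norm named in the original hypothesis the theorem is false.

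**Keywords:** Multistage stochastic programs, stability, exact penalty, error bound.

## 1. Introduction

In a multistage stochastic program, decisions $x_1,\dots,x_T$ are taken one after another while data $\xi_1,\dots,\xi_T$ are revealed. Let $(\Omega,\Sigma,\mu)$ be a probability space, and let the $\sigma$-algebras $\Sigma_1\subseteq\dots\subseteq\Sigma_T\subseteq\Sigma$ describe the information at the successive stages. Writing $x^{t-1}:=(x_1,\dots,x_{t-1})$, we consider the problem

$$\text{minimize } E[f_0(x_1,\dots,x_T)] \tag{1.1}$$

over all $\Sigma_t$-measurable $x_t$ satisfying

$$x_t\in C_t,\qquad A_tx_t=g_t(x^{t-1},\xi_t)\qquad \mu\text{-a.s.},\quad t=1,\dots,T. \tag{1.2}$$

Here $f_0$ is a real function on $\mathbb R^{n_1}\times\dots\times\mathbb R^{n_T}$, $C_t\subseteq\mathbb R^{n_t}$, $A_t$ is an $(s_t,n_t)$-matrix, $\xi_t$ takes values in $\mathbb R^{r_t}$, and $g_t$ takes values in $\mathbb R^{s_t}$.

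Fiedler and Römisch [4, theorem 3.1] studied perturbations of $\xi$ in a fixed decision space. For a convex Lipschitz objective, polyhedral constraints with relatively complete recourse, and one bounded level set above the optimal value, their theorem asserts a Lipschitz estimate for the optimal value, persistence of solutions, and weak upper semicontinuity of the solution sets. Heitsch, Römisch and Strugarek [6] later treated linear programs whose filtration varies with the data; see also [5]. They assume that the level sets are bounded uniformly near the reference process. In [4], that uniformity has to be deduced from a hypothesis at a single point.

The purpose of this paper is a simpler proof of the theorem in [4]. We add a large multiple of the constraint residual to the objective. All the perturbed programs then become minimizations of uniformly close convex functions over the same bounded set, and the three assertions can be read off.

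One induction over the stages is needed, and it rests on Hoffman's inequality [7], which [4] also uses. We need no continuity or weak closedness of the constraint mapping, no measurable selection theorem, no interchange of infimum and integral, and no theorem on level sets of convex functions. Feasibility requires no separate argument.

The ingredients are known. Exact penalization of Lipschitz objectives is classical [1, proposition 2.4.3] and was applied to two-stage programs by Dolgopolik [3]. Correcting a decision stage by stage is the idea underlying [4] and [6]. Closest to our induction is the error bound of Dentcheva and Ruszczyński [2, theorem 4.2], which they prove by measurable selection and combine with an exact penalty to obtain optimality conditions. Our contribution is to obtain the whole stability theorem from such a bound, taken uniformly in the data.

One hypothesis of [4] needs a correction. Its condition (A3) names the $L_1$-norm, whereas its proof evaluates the same symbol as the $L_{p_t}$-norm, $p_t$ being the exponent of the decision $x_t$. With the $L_1$-norm all three assertions can fail (example 3.3). We therefore use the $L_{p_t}$-norm, and add no other hypothesis.

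Section 2 contains the penalty argument in a reflexive Banach space. Section 3 states and proves the stability theorem and then discusses its hypotheses.

## 2. A penalty argument for programs in Banach spaces

Let $C$ be a nonempty closed convex subset of a reflexive Banach space $X$, and let $(V,d)$ be a metric space. Given $f:C\to\mathbb R$ and a residual $r:C\times V\to[0,\infty)$, we consider

$$\min\{f(x):x\in M(\xi)\},\qquad M(\xi):=\{x\in C:r(x,\xi)=0\}\qquad(\xi\in V). \tag{2.1}$$

Let $\varphi(\xi)$ be the optimal value, $\psi(\xi)$ the solution set, and $l_c(\xi):=\{x\in M(\xi):f(x)\le c\}$. We call $\psi$ *weakly upper semicontinuous* at $\xi^0$ if, whenever $\xi^k\to\xi^0$ and $x^k\in\psi(\xi^k)$, some subsequence of $(x^k)$ converges weakly to a point of $\psi(\xi^0)$.

**PROPOSITION 2.1**

Let $\xi^0\in V$. Suppose there are constants $\lambda,K,\kappa>0$ such that, for all $\xi,\eta\in V$ and $x\in C$,

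(a) $f$ is convex and Lipschitz with constant $\lambda$, and $r(\cdot,\xi)$ is convex and continuous;

(b) $|r(x,\xi)-r(x,\eta)|\le K(1+\|x\|)\,d(\xi,\eta)$;

(c) there is a $z\in M(\xi)$ with $\|z-x\|\le\kappa\, r(x,\xi)$.

Suppose also that $l_c(\xi^0)$ is bounded for some $c>\varphi(\xi^0)$. Then $\xi^0$ has a neighbourhood $U$ on which $\varphi$ is finite and Lipschitz and $\psi$ has nonempty values. Moreover, $\psi$ is weakly upper semicontinuous at $\xi^0$.

*Proof*

Put $\rho:=(\lambda+1)\kappa$ and $F_\xi:=f+\rho\,r(\cdot,\xi)$. This is a continuous convex function on $C$, equal to $f$ on $M(\xi)$. For $x\in C$ and $z$ as in (c),

$$F_\xi(x)\ \ge\ f(x)+(\lambda+1)\|x-z\|\ \ge\ f(z)+\|x-z\|. \tag{2.2}$$

Hence $\inf_C F_\xi=\varphi(\xi)$. Any minimizer $x$ of $F_\xi$ must equal its $z$, so the set of minimizers is $\psi(\xi)$.

If $F_{\xi^0}(x)\le c$, then (2.2) gives $z\in l_c(\xi^0)$ and $\|x-z\|\le c-f(z)$. Since $l_c(\xi^0)$ is bounded and $f$ is Lipschitz, there is an $R$ such that $F_{\xi^0}(x)\le c$ implies $\|x\|<R$. Let $B:=\{x\in C:\|x\|\le R\}$ and $L:=\rho K(1+R)$. By (b),

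$$|F_\xi(x)-F_\eta(x)|\le L\,d(\xi,\eta)\qquad(x\in B,\ \xi,\eta\in V). \tag{2.3}$$

Choose $x^0\in M(\xi^0)$ and $\epsilon>0$ with $f(x^0)=c-2\epsilon$, and put $U:=\{\xi\in V:L\,d(\xi,\xi^0)<\epsilon\}$. Let $\xi\in U$. By (2.3), the convex set $\{x\in C:F_\xi(x)\le c-\epsilon\}$ contains $x^0$ and does not meet the sphere $\|x\|=R$. Since $\|x^0\|<R$, this set lies in $B$. Therefore

$$\varphi(\xi)=\inf_B F_\xi,\qquad \psi(\xi)=\operatorname*{argmin}_B F_\xi\qquad(\xi\in U).$$

The set $B$ is closed, bounded and convex, hence weakly sequentially compact. The function $F_\xi$ is continuous and convex, hence weakly lower semicontinuous. Thus $\psi(\xi)\neq\emptyset$ on $U$, and (2.3) gives $|\varphi(\xi)-\varphi(\eta)|\le L\,d(\xi,\eta)$ for $\xi,\eta\in U$.

Finally, let $\xi^k\to\xi^0$ and $x^k\in\psi(\xi^k)$. For large $k$ we have $x^k\in B$ and

$$F_{\xi^0}(x^k)\le\varphi(\xi^k)+L\,d(\xi^k,\xi^0)\to\varphi(\xi^0).$$

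A subsequence converges weakly in $B$. Its limit minimizes $F_{\xi^0}$ and so belongs to $\psi(\xi^0)$. □

## 3. Application to multistage stochastic programs

We keep the setting of [4]. Euclidean norms are written $|\cdot|$. For $p_t\in(1,\infty)$, let $X_t:=L_{p_t}(\Omega,\Sigma_t,\mu;\mathbb R^{n_t})$ with norm $\|\cdot\|_t$. The decision space is $X:=X_1\times\dots\times X_T$ with $\|x\|:=\max_t\|x_t\|_t$. We write $\|x^{t-1}\|:=\max_{i<t}\|x_i\|_i$, which is $0$ for $t=1$.

Let $P_t$ be a normed space of $\Sigma_t$-measurable $\mathbb R^{r_t}$-valued random variables, with norm $\|\cdot\|_{*,t}$. The data space is $P_d:=P_1\times\dots\times P_T$ with $\|\xi\|_*:=\max_t\|\xi_t\|_{*,t}$. Thus the filtration is not perturbed.

We put $f(x):=E[f_0(x)]$, denote by $M(\xi)$ the set of $x\in X$ satisfying (1.2), and define $\varphi$, $\psi$ and $l_c$ as before. The symbol $\|\cdot\|_{(t)}$ stands for the norm of $L_{p_t}(\Omega,\Sigma,\mu;\mathbb R^{s_t})$. The hypotheses are as follows.

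(A1) Every $C_t$ is a nonempty convex polyhedron.

(A2) On $C_1\times\dots\times C_T$, the function $f_0$ is convex and Lipschitz.

(A3) Every $g_t$ is affine in $x^{t-1}$ for fixed $\xi_t$, and affine in $\xi_t$ for fixed $x^{t-1}$. There is a $K\ge1$ such that, for all $t$, all $x,y\in X$ and all $\xi,\eta\in P_d$,

$$\|g_t(x^{t-1},\xi_t)\|_{(t)}\le K(1+\|x^{t-1}\|)(1+\|\xi_t\|_{*,t}), \tag{3.1}$$

$$\|g_t(x^{t-1},\xi_t)-g_t(y^{t-1},\xi_t)\|_{(t)}\le K(1+\|\xi_t\|_{*,t})\,\|x^{t-1}-y^{t-1}\|, \tag{3.2}$$

$$\|g_t(x^{t-1},\xi_t)-g_t(x^{t-1},\eta_t)\|_{(t)}\le K(1+\|x^{t-1}\|)\,\|\xi_t-\eta_t\|_{*,t}. \tag{3.3}$$

(A4) The set $P$ of admissible data consists of those $\xi\in P_d$ for which $g_t(v,\xi_t)\in A_t(C_t)$ a.s., for all $t$ and all $v\in C_1\times\dots\times C_{t-1}$. It is nonempty and carries the metric of $P_d$.

The null set in (A4) can be chosen independently of $v$. Indeed, $g_t$ is continuous and the polyhedron $A_t(C_t)$ is closed, so a countable dense set of points $v$ suffices.

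**THEOREM 3.1** (Fiedler and Römisch [4], with the $L_{p_t}$-norm in (A3))

Assume (A1)–(A4). Let $\xi^0\in P$, and let $l_c(\xi^0)$ be bounded in $X$ for some $c>\varphi(\xi^0)$. Then there are a neighbourhood $U$ of $\xi^0$ in $P$ and an $L>0$ such that

(i) $|\varphi(\xi)-\varphi(\eta)|\le L\|\xi-\eta\|_*$ for all $\xi,\eta\in U$;

(ii) $\psi(\xi)\ne\emptyset$ for all $\xi\in U$;

(iii) $\psi$ is weakly upper semicontinuous at $\xi^0$.

In [4], assertion (i) is stated for $\eta=\xi^0$.

*Proof*

We apply proposition 2.1 in the reflexive space $X$, with

$$C:=\{x\in X:x_t\in C_t\text{ a.s. for all }t\},\qquad V:=\{\xi\in P:\|\xi-\xi^0\|_*\le1\},$$

$$r(x,\xi):=\max_t\|A_tx_t-g_t(x^{t-1},\xi_t)\|_{(t)}.$$

By (A1), $C$ is nonempty, closed and convex. By (A2) and $p_t\ge1$, $f$ is convex and Lipschitz on $C$. By (3.1) and (3.2), $r(\cdot,\xi)$ is a maximum of norms of continuous affine maps. This gives (a), and (3.3) gives (b). Only (c) remains.

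For $v\in C_t$ and $y\in A_t(C_t)$, let $\pi_t(v,y)$ be the unique point of the polyhedron $\{w\in C_t:A_tw=y\}$ nearest to $v$, and let $\delta_t(v,y):=|\pi_t(v,y)-v|$. Hoffman's inequality [7] states that there is a constant $H\ge1$, depending only on the sets $C_t$ and the matrices $A_t$, such that

$$\delta_t(v,y)\le H\,|A_tv-y|\qquad(v\in C_t,\ y\in A_t(C_t)). \tag{3.4}$$

The map $\pi_t$ is continuous. To see this, apply (3.4) at the point $\pi_t(v,y')$, which gives $\delta_t(v,y)\le\delta_t(v,y')+H|y-y'|$. As $\delta_t$ is also 1-Lipschitz in $v$, it is continuous. Now $w=\pi_t(v,y)$ is characterized by $w\in C_t$, $A_tw=y$ and $|w-v|=\delta_t(v,y)$. So $\pi_t$ is locally bounded and has a closed graph, which proves the claim.

Given $x\in C$ and $\xi\in V$, define successively, for $t=1,\dots,T$,

$$z_t:=\pi_t\big(x_t,\;g_t(z^{t-1},\xi_t)\big).$$

Suppose that $z_i\in X_i$ and $z_i\in C_i$ a.s. for all $i<t$. Then $z_t$ is defined a.s. by (A4), and we set it equal to $0$ elsewhere. It is $\Sigma_t$-measurable because $\pi_t$ is continuous on its closed domain. By construction it satisfies the constraints (1.2) of stage $t$.

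Put $\Gamma:=K(2+\|\xi^0\|_*)$. Taking $L_{p_t}$-norms in (3.4) and using (3.2), we obtain

$$\|z_t-x_t\|_t\le H\,\|A_tx_t-g_t(z^{t-1},\xi_t)\|_{(t)}\le H\,r(x,\xi)+H\Gamma\,\|z^{t-1}-x^{t-1}\|.$$

In particular $z_t\in X_t$, so the induction continues and yields $z\in M(\xi)$. Since $H\Gamma\ge1$, iterating the last inequality gives

$$\|z-x\|\le\kappa\,r(x,\xi),\qquad\kappa:=H\sum_{j=0}^{T-1}(H\Gamma)^j.$$

This is (c). □

The rest of this section concerns the relation to [4] and is not needed for the proof.

*Remark 3.2*

Write $g_t(x^{t-1},\xi_t)=b_t(\xi_t)-\sum_{i<t}A_{ti}(\xi_t)x_i$, and take $P_t=L_{q_t}(\Omega,\Sigma_t,\mu;\mathbb R^{r_t})$ with $q_t\ge p_t$. By Hölder's inequality, (A3) holds if $p_i\ge p_t$ for each nonzero constant matrix $A_{ti}$ and $1/p_i+1/q_t\le1/p_t$ for each random one.

More generally, suppose that the $P_t$ are Banach spaces and that (3.1)–(3.3) hold with the $L_1$-norm on the left. Then they hold with the $L_{p_t}$-norm, for some $K$, if and only if $g_t(x^{t-1},\xi_t)\in L_{p_t}$ for all $t$, $x\in X$ and $\xi\in P_d$. Necessity is clear. For sufficiency, split $g_t$ into its constant, linear and bilinear parts. Each part takes values in $L_{p_t}$ and is continuous into $L_1$. By the closed graph theorem it is continuous into $L_{p_t}$ in each argument, and by the uniform boundedness principle the bilinear part is bounded. The three estimates follow.

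Thus, for complete data spaces, the correction asks only that both sides of the equation in (1.2) lie in the same space. The next example shows that it cannot be omitted.

**EXAMPLE 3.3**

Let $\Omega=(0,1)$ with Lebesgue measure, let $T=2$, and let $\Sigma_1=\Sigma_2$ be the Borel $\sigma$-algebra. Take $X_t=P_t=L_2$, $C_t=\mathbb R$, $f_0=0$, and the constraints

$$x_1=\xi_1,\qquad x_2=\xi_2x_1.$$

Conditions (A1), (A2) and (A4) hold with $P=P_d$. The $L_1$-version of (A3) holds by the Cauchy–Schwarz inequality, and the exponents are among those proposed in [4, remark 3.2]. The set $M(\xi)$ is the single point $(\xi_1,\xi_1\xi_2)$ if $\xi_1\xi_2\in L_2$, and is empty otherwise.

Let $u(\omega):=1-\omega$ and $\xi^0:=(u,u)$. Then $\varphi(\xi^0)=0$ and all level sets are bounded. Consider the data $\xi=(u+h,u+h)$ with $h\ge0$.

For $h(\omega)=\omega^{-1/4}/k$ we have $\xi\to\xi^0$ as $k\to\infty$, but $h^2\notin L_2$. Hence $M(\xi)=\emptyset$, and (i) and (ii) fail.

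For $h=k\,\mathbf 1_{(0,k^{-3})}$ we have $\|\xi-\xi^0\|_*=k^{-1/2}$, while the unique solution satisfies $\|x_2\|_2\ge\|h^2\|_2=k^{1/2}$. Hence (iii) fails.

All these data are strictly decreasing functions of $\omega$, so they generate the same filtration.

*Remark 3.4*

The proof in [4] proceeds through Lipschitz continuity of $M$ in the Hausdorff distance. This intermediate claim can fail under either version of (A3). Let $\Omega$ be a single point, $T=2$, $C_t=\mathbb R$, $A_1=0$, $g_1=0$, $A_2=1$, $g_2=\xi_2x_1$ and $f_0=|x_1|$. All hypotheses of theorem 3.1 hold. But $M(\xi)$ is the line $x_2=\xi_2x_1$, and lines of different slopes are at infinite Hausdorff distance. Proposition 2.1 is unaffected, because it compares the penalized objectives only on the bounded set $B$.
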